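# On sampling contingency tables with the natural walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung, Graham and Yau bounded the Neumann eigenvalue of the $\pm1$ walk on $m\times n$ contingency tables, assuming a lower bound on the row sums $r_i$ and column sums $c_j$. We give a short, self-contained proof of a stronger estimate. Whenever there are at least two tables, the eigenvalue exceeds $[5mn(m-1)(n-1)R]^{-1}$, where $R=\min\{\sum r_i^2,\sum c_j^2\}$.

## 1. Introduction

A random walk is useful for sampling from a large set only if one knows how long to run it. A standard test case is the set of contingency tables, the $m\times n$ arrays of nonnegative integers with given row sums $r_i$ and column sums $c_j$. The natural walk on this set [DG95] adds $+1$ and $-1$ alternately at the corners of a random rectangle. It is hard to analyze because zero entries obstruct some of the moves.

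Put
$$R:=\min\Big\{\sum_i r_i^2,\ \sum_j c_j^2\Big\}.$$
The main theorem of Chung, Graham and Yau [CGY96, (23)] concerns the Neumann eigenvalue $\lambda_S$ of this walk. It states that if $c>0$ and
$$\min\Big\{\min_i\frac{r_i}{n},\ \min_j\frac{c_j}{m}\Big\}>c\,(m-1)^{3/2}(n-1)^{3/2},\tag{1}$$
then
$$\lambda_S>\big[3200\,e^{1/c}(m-1)^2(n-1)^2R\big]^{-1}.\tag{2}$$
Their proof rests on a theorem of Chung and Yau, obtained by comparing discrete and continuous heat kernels. It also needs an estimate for the number of lattice points in a polytope.

We prove (2) with $20$ in place of $3200e^{1/c}$, and without assumption (1). We assume only that there are at least two tables, so that $\lambda_S$ is defined. The proof has two steps.

(a) We prove a weighted inequality for functions on a box of lattice points, by completing a square and applying Cauchy–Schwarz.

(b) We apply it to a box of arrays, with weights that penalize incorrect line sums. As the penalty grows, only the moves of the natural walk survive.

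All sums involved are finite, and no heat kernels, volumes, isoperimetric theorems or path counts are needed.

Step (a) adapts a theorem of Chen and Liu [CL26, Theorem 1.14] on the Boolean cube. The splitting of the weight into two factors and the associated edge weights come from their work, which also relaxes a hard constraint by a penalty. What is added here is a version for boxes that charges each edge only the *smaller* of its two vertex weights, together with the limit in (b) that this permits. Both steps are proved in full, in Sections 3 and 4. The next section fixes the notation.

## 2. Background

Let $\Gamma$ be a $k$-regular graph and $S$ a finite set of at least two vertices. For a real function $g$ on $S$, set
$$\mathcal V(g):=\min_{\gamma\in\mathbb R}\sum_{x\in S}(g(x)-\gamma)^2,\qquad \mathcal E(g):=\sum_{\{x,y\}\subset S,\ x\sim y}(g(x)-g(y))^2 .$$
Let $\partial S$ be the set of edges with exactly one end in $S$. The *Neumann eigenvalue* of $S$ is
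$$\lambda_S:=\inf_g\frac{\mathcal E(g)+\sum_{\{x,v\}\in\partial S}(g(x)-g(v))^2}{k\,\mathcal V(g)}\ \ge\ \inf_g\frac{\mathcal E(g)}{k\,\mathcal V(g)},\tag{3}$$
where $g$ ranges over functions on the vertices of $\Gamma$ that are not constant on $S$.

We will twice use the following identity for the mean $\bar g$ of $g$ on a nonempty finite set $K$:
$$\sum_{x\in K}(g(x)-\bar g)^2=\frac1{|K|}\sum_{\{x,y\}\subset K}(g(x)-g(y))^2.\tag{4}$$

The *Neumann walk* $P$ moves from $x\in S$ to a uniformly chosen neighbor $v$ in $\Gamma$. If $v\notin S$, it continues at once to a uniformly chosen neighbor of $v$ in $S$. The matrix $P$ is symmetric. Given $g$ on $S$, the first numerator in (3) is least when each boundary value $g(v)$ is the mean of $g$ over the neighbors of $v$ in $S$. By (4), it then equals $k\langle g,(I-P)g\rangle$. Hence $1-\lambda_S$ is the second largest eigenvalue of $P$.

The lazy walk $\overline P=(I+P)/2$ has nonnegative eigenvalues. Its *relative pointwise distance* from the uniform distribution therefore satisfies
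$$\Delta(t):=\max_{x,y\in S}\big|\,|S|\,\overline P^{\,t}(x,y)-1\big|\le |S|\,e^{-\lambda_St/2}.\tag{5}$$

## 3. An inequality on a box

Let $X=\{0,1,\dots,M\}^d$. The letters $a,b$ range over the $d$ standard basis vectors. A *grid edge* is a pair $\{x,x+a\}\subset X$. We write $J$ for the $d\times d$ matrix of ones.

Suppose that $\alpha,\beta$ are positive functions on $\mathbb Z^d$, and $A,B$ are matrices, such that for all $x,a,b$,
$$\frac{\alpha(x)\,\alpha(x+a+b)}{\alpha(x+a)\,\alpha(x+b)}=A_{ab},\qquad \frac{\beta(x)\,\beta(x+a+b)}{\beta(x+a)\,\beta(x+b)}=B_{ab}.\tag{6}$$
Such matrices exist whenever $\ln\alpha$ and $\ln\beta$ are quadratic polynomials. Put $\mu:=\alpha\beta$.

**Lemma.** *Let $\kappa>0$, and suppose that $J-A-\kappa I$ and $J-B-\kappa I$ are positive semidefinite. Then for every $g:X\to\mathbb R$,*
$$\kappa\min_\gamma\sum_{x\in X}\mu(x)(g(x)-\gamma)^2\le\sum_{\{x,y\}}\min\{\mu(x),\mu(y)\}\,(g(x)-g(y))^2,\tag{7}$$
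*where the last sum is over grid edges.*

**Proof.** Subtracting a constant, we may assume that $\sum_x\mu(x)g(x)=0$. The minimum on the left is then $V:=\sum_x\mu(x)g(x)^2$.

Give the grid edge $\{x,x+a\}$ the weight $w(x,x+a):=\beta(x)\alpha(x+a)$. The grid is connected, so its weighted Laplacian maps onto the functions with sum zero. Thus there is an $f:X\to\mathbb R$ such that
$$\mu(x)g(x)=\sum_y F(x,y),\qquad\text{where } F(x,y):=w(x,y)(f(x)-f(y))\tag{8}$$
and $y$ runs over the grid neighbors of $x$. Dividing by $\mu(x)$ gives $g=\sum_ap_a+\sum_aq_a$, where
$$p_a(x):=\frac{\alpha(x+a)}{\alpha(x)}\big(f(x)-f(x+a)\big),\qquad q_a(x):=\frac{\beta(x-a)}{\beta(x)}\big(f(x)-f(x-a)\big).$$
Here $p_a(x):=0$ if $x+a\notin X$, and $q_a(x):=0$ if $x-a\notin X$. By the hypotheses on $A$ and $B$, at every point of $X$ we have
$$g^2\ \ge\ \kappa\sum_a(p_a^2+q_a^2)+\sum_{a,b}\big(A_{ab}\,p_ap_b+q_ap_b+p_aq_b+B_{ab}\,q_aq_b\big).\tag{9}$$

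Multiply (9) by $\mu$ and sum over $X$. We claim that each ordered pair $(a,b)$, including those with $a=b$, makes a nonnegative contribution to the last sum. Suppose that $x$ and $x+a+b$ lie in $X$. Write $f_0,f_1,f_2,f_3$ for the values of $f$ at $x,\ x+a,\ x+b,\ x+a+b$, and put $W=\beta(x)\alpha(x+a+b)$. By (6),
$$\begin{aligned}
A_{ab}\,(\mu p_ap_b)(x)&=W(f_0-f_1)(f_0-f_2),\\
(\mu q_ap_b)(x+a)&=W(f_1-f_0)(f_1-f_3),\\
(\mu p_aq_b)(x+b)&=W(f_2-f_3)(f_2-f_0),\\
B_{ab}\,(\mu q_aq_b)(x+a+b)&=W(f_3-f_2)(f_3-f_1).
\end{aligned}$$
These four terms add up to $W(f_0-f_1-f_2+f_3)^2\ge0$. As $x$ varies, no term is used twice. Because $X$ is a box, every nonzero term is used when $a\ne b$. When $a=b$, the only nonzero terms left over have the form $A_{aa}\mu p_a^2$ or $B_{aa}\mu q_a^2$, and these are positive. This proves the claim.

Consequently,
$$V\ \ge\ \kappa\sum_x\mu(x)\sum_a\big(p_a(x)^2+q_a(x)^2\big)=\kappa\sum_{\{x,y\}}F(x,y)^2\Big(\frac1{\mu(x)}+\frac1{\mu(y)}\Big).$$
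On the other hand, (8) gives $V=\sum_{\{x,y\}}F(x,y)(g(x)-g(y))$. If $D$ denotes the right side of (7), then Cauchy–Schwarz yields
$$V^2\le D\sum_{\{x,y\}}\frac{F(x,y)^2}{\min\{\mu(x),\mu(y)\}}\le \frac{DV}{\kappa},$$
and (7) follows. ∎

The grouping of terms into squares is the discrete Bochner method of Boudou, Caputo, Dai Pra and Posta [BCDP06]. Its use with a positive definiteness hypothesis appears in [KKO13], and is developed in [GJMPPS26], [CW26] and [CL26]. Solving (8) and then applying Cauchy–Schwarz is Hörmander's duality argument [H65], familiar as a proof of the Brascamp–Lieb variance inequality.

## 4. Contingency tables

Fix nonnegative integers $r_1,\dots,r_m$ and $c_1,\dots,c_n$ with common sum $M$. Let $E_{ij}$ be the array with $1$ in cell $(i,j)$ and $0$ elsewhere. A *basic move* adds
$$E_{ij}+E_{i'j'}-E_{ij'}-E_{i'j},\qquad i\ne i',\ j\ne j'.$$
The vertices of $\Gamma$ are all integer arrays with the given line sums, and two are adjacent if they differ by a basic move. Counting both signs of each move, the degree is $k=2\binom m2\binom n2$. The set $S=\mathcal T$ of *tables* consists of the nonnegative vertices. We assume $|\mathcal T|\ge2$, which forces $m,n\ge2$ and $R\ge M\ge2$.

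**Theorem.** *For any line sums with $|\mathcal T|\ge 2$, and every $g:\mathcal T\to\mathbb R$,*
$$\mathcal V(g)\le 2e(R+1)\,\mathcal E(g).\tag{10}$$
*Consequently,*
$$\lambda_S>\frac1{5mn(m-1)(n-1)R}\ge\frac1{20(m-1)^2(n-1)^2R}.\tag{11}$$

**Proof.** Let $X$ be the box of all $m\times n$ arrays with entries in $\{0,\dots,M\}$. We measure the errors of an array by
$$\rho(x)=\sum_i\Big(\sum_jx_{ij}-r_i\Big)^2,\qquad \sigma(x)=\sum_j\Big(\sum_ix_{ij}-c_j\Big)^2,\qquad \tau(x)=\sum_{i,j}x_{ij}-M.$$
Put $u=R/(R+1)$ and $\|x\|^2=\sum x_{ij}^2$. For $0<\delta<1$, define
$$\alpha(x)=\delta^{\rho(x)}\,u^{\|x\|^2/2},\qquad \beta(x)=\delta^{\sigma(x)+\tau(x)/2}\,u^{\|x\|^2/2}.\tag{12}$$

Then (6) holds. The entry $A_{ab}$ is $1$ for cells in different rows, $\delta^2$ for distinct cells in the same row, and $\delta^2u$ for $a=b$. Take
$$\kappa=\delta^2(1-u)=\frac{\delta^2}{R+1}.$$
The matrix $J-A-\kappa I$ is block diagonal, with one block for each row, and every entry of each block is $1-\delta^2$. So it is positive semidefinite. The same holds for $B$, with columns in place of rows, since the affine function $\tau$ cancels in (6). Thus the Lemma applies, with
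$$\mu(x)=\delta^{h(x)}u^{\|x\|^2}\le\delta^{h(x)},\qquad h:=\rho+\sigma+\tau/2.$$

Besides tables, only two kinds of array in $X$ will matter.

- An array is *short* if one row sum and one column sum are too small by $1$, and all other line sums are correct. It has $\tau=-1$.
- An array is *skew* if one line sum is too large by $1$, the sum of a parallel line is too small by $1$, and all other line sums are correct. It has $\tau=0$ and $h=2$.

**Claim 1.** *If $x\in X$ is not a table, a short array or a skew array, then $h(x)\ge5/2$.*

*Proof.* Since $2h$ is an integer, it suffices to identify the arrays with $h\le2$. The row errors are integers with sum $\tau$, and so are the column errors. Hence $\rho,\sigma\ge|\tau|$. So $2|\tau|+\tau/2\le h\le 2$, which forces $\tau\in\{-1,0\}$. If $\tau=-1$, then $\rho=\sigma=1$ and $x$ is short. If $\tau=0$, then $\rho$ and $\sigma$ are even and $\rho+\sigma\le2$, so $x$ is a table or is skew. ∎

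A short array $y$, deficient in row $i$ and column $j$, has exactly one table among its grid neighbors, namely $y^*:=y+E_{ij}$. For skew $z$, put
$$K(z):=\{y^*: y\text{ is a short grid neighbor of }z\}.$$

**Claim 2.** *The set $K(z)$ is a nonempty clique of $\Gamma$, and each of its members arises from just one $y$. Two adjacent tables lie together in $K(z)$ for at most four skew arrays $z$.*

*Proof.* By symmetry, suppose that column $j'$ of $z$ is too large and column $j$ is too small. The short neighbors of $z$ are the arrays $z-E_{ij'}$, for the rows $i$ with $z_{ij'}\ge1$. There is at least one such row. The corresponding tables $z-E_{ij'}+E_{ij}$ are distinct, and any two differ by a basic move.

The tables coming from rows $i$ and $i'$ have entrywise minimum $z-E_{ij'}-E_{i'j'}$. So $z$ is recovered from this minimum by adding $1$ to both cells on one side of the $2\times2$ subarray where the tables differ. There are four sides. ∎

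Now extend $g$ from $\mathcal T$ to $X$, independently of $\delta$. For short $y$, set $g(y)=g(y^*)$. For skew $z$, let $g(z)$ be the mean of $g$ on $K(z)$. Set $g=0$ on the remaining arrays. We estimate the two sides of (7).

A table $x$ has $h(x)=0$, and $\|x\|^2\le R$ because its entries are nonnegative. Thus $\mu(x)\ge u^R>1/e$, and the left side of (7) is at least
$$\frac{\delta^2\,\mathcal V(g)}{e(R+1)}.$$

On the right side, the grid edges that meet an array with $h\ge5/2$ contribute $O(\delta^{5/2})$ as $\delta\to0$. Since $\tau$ changes by $1$ along a grid edge, Claim 1 shows that every other edge joins a short array $y$ to an array $z$ that is either a table or skew. If $z$ is a table, then $z=y^*$ and the term vanishes. If $z$ is skew, the weight of the term is at most $\mu(z)\le\delta^2$. By (4) and Claim 2, these terms total at most
$$\delta^2\sum_{z\text{ skew}}\ \sum_{x\in K(z)}(g(x)-g(z))^2\le\frac{\delta^2}2\sum_{z\text{ skew}}\ \sum_{\{x,x'\}\subset K(z)}(g(x)-g(x'))^2\le2\delta^2\,\mathcal E(g).$$
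(A clique of size one contributes nothing.) Therefore
$$\frac{\delta^2\,\mathcal V(g)}{e(R+1)}\le2\delta^2\,\mathcal E(g)+O(\delta^{5/2}).$$
Dividing by $\delta^2$ and letting $\delta\to0$ proves (10).

Finally, (11) follows from (3) and (10), since $2k=mn(m-1)(n-1)$, $\ e(R+1)<5R$ and $mn\le4(m-1)(n-1)$. ∎

Inequality (11) implies (2) for every $c>0$. Combining it with (5) gives the rate of convergence.

**Corollary.** *For any line sums with $|\mathcal T|\ge2$ and any $0<\epsilon<1$, the lazy Neumann walk has $\Delta(t)<\epsilon$ whenever*
$$t\ge10\,mn(m-1)(n-1)\,R\,\ln\frac{|\mathcal T|}{\epsilon}.\tag{13}$$

Since $|\mathcal T|\le\prod_i(r_i+1)^{n-1}$, this number of steps is polynomial in the dimensions, the line sums and $\ln(1/\epsilon)$. The Appendix derives the particular form of the bound stated in [CGY96]. As (10) involves no boundary edges, (11) and (13) also hold for the walk that simply rejects any move producing a negative entry.

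The order $1/R$ in (11) cannot be improved in general. For $m=n=2$ with all line sums equal to $s$, the tables form a path on $s+1$ vertices. In that case $\lambda_S=1-\cos\frac{\pi}{s+1}$ and $R=2s^2$.

For fixed $m$ and $n$, convergence of the rejecting walk in time quadratic in the diameter was shown by Diaconis and Saloff-Coste [DS]. Hernek [H98] obtained a polynomial bound for two rows. Cryan, Dyer, Goldberg, Jerrum and Martin [CDGJM06] treated a heat-bath version of the walk with a bounded number of rows. Fu, Qin and Wang [FQW26] settled the analogous problem for $0$–$1$ matrices, using a reduction to three rows and harmonic analysis on the Johnson scheme. They name the walk on integer tables as a next target. We know of no earlier bound for that walk which is polynomial in $m$, $n$ and $M$ for all line sums.

Other sampling algorithms are available. Dyer, Kannan and Mount [DKM97] and Morris [M02] handle large line sums by sampling from a polytope. Chen and Liu [CL26, Corollary C.21] apply their general algorithm to count tables approximately. The preprint [O26] gives an exact sampler for all line sums, with expected time polynomial in the dimensions and the binary length of the line sums. The path example shows that the $\pm1$ walk cannot match that running time.

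## 5. Compositions of an integer

In (12) we may replace $\|x\|^2$ by $\|x-x_0\|^2$ for any fixed array $x_0$, since this leaves $A$ and $B$ unchanged. So (10) holds for any $R>0$ such that $\mathcal T$ lies in a Euclidean ball of radius $\sqrt R$.

For example, consider the compositions of $T\ge1$ into $n\ge2$ nonnegative parts, where a move transfers one unit between two parts. These are the first rows of the $2\times n$ tables with row sums $T,\ (n-1)T$ and all column sums $T$. Let $x_0$ have zeros in its first row and $T$'s in its second. Then $\|x-x_0\|^2\le2T^2$ for every table $x$, and so
$$\lambda_S\ge\frac1{2e\,n(n-1)(2T^2+1)}>\frac1{17\,n^2T^2}.$$
Compositions with positive parts reduce to this case by subtracting $1$ from each part. This recovers [CGY96, (29)], although a second argument given there yields the better constant $8$. We do not treat the variants in [CGY96] for restricted tables, symmetric tables or knapsacks.

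## Appendix

Assume (1), so that all line sums are positive, and let $0<\epsilon<1$. Put
$$H=\min\Big\{n\sum_i\ln r_i,\ m\sum_j\ln c_j\Big\},\qquad L=H+\ln\frac1\epsilon .$$
The condition for $\Delta(t)<\epsilon$ given in [CGY96, (27)] is
$$t>6400\,e^{1/c}m^2n^2RL.\tag{14}$$
We check that (14) implies (13) whenever $L\ge1/640$.

A row with sum $r_i\ge2$ can be filled in $\prod_{l=1}^{n-1}(1+r_i/l)\le r_i^n$ ways, and a row with sum $1$ in $n$ ways. If some row has sum $1$, then (1) gives $1/c>n(m-1)\ge m\ln n$. The same reasoning applies to columns, so in all cases $\ln|\mathcal T|\le H+1/c$. For $L\ge1/640$ we obtain
$$\ln\frac{|\mathcal T|}\epsilon\le L+\frac1c\le640L\Big(1+\frac1c\Big)\le640\,e^{1/c}L,$$
as required.

The condition $L\ge1/640$ can fail only if $\epsilon>0.99$ and either all row sums or all column sums equal $1$. Some such exclusion is necessary. For $m=n=3$ with unit line sums, (14) allows $t=1$ when $\epsilon$ is close enough to $1$, whereas $\overline P(x,x)\ge1/2$ gives $\Delta(1)\ge2$. The bound (13) holds in this case too.

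## References

[BCDP06] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity, J. Funct. Anal. 232 (2006), 222–258.

[CL26] X. Chen and K. Liu, An FPRAS for counting common bases of two matroids, arXiv:2610.06724 (2026).

[CW26] Z. Chen and S. Wang, High-dimensional ultra-log-concave distributions, arXiv:2609.23994 (2026).

[CGY96] F. R. K. Chung, R. L. Graham and S.-T. Yau, On sampling with Markov chains, Random Structures Algorithms 9 (1996), 55–77.

[CDGJM06] M. Cryan, M. Dyer, L. A. Goldberg, M. Jerrum and R. Martin, Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows, SIAM J. Comput. 36 (2006), 247–278.

[DG95] P. Diaconis and A. Gangolli, Rectangular arrays with fixed margins, in Discrete Probability and Algorithms, Springer, New York, 1995, pp. 15–41.

[DS] P. Diaconis and L. Saloff-Coste, Random walk on contingency tables with fixed row and column sums (preprint, as cited in [CGY96]).

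[DKM97] M. Dyer, R. Kannan and J. Mount, Sampling contingency tables, Random Structures Algorithms 10 (1997), 487–506.

[FQW26] W. Fu, Q. Qin and G. Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636 (2026).

[GJMPPS26] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller, Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps, arXiv:2606.28009 (2026).

[H98] D. Hernek, Random generation of $2\times n$ contingency tables, Random Structures Algorithms 13 (1998), 71–79.

[H65] L. Hörmander, $L^2$ estimates and existence theorems for the $\bar\partial$ operator, Acta Math. 113 (1965), 89–152.

[KKO13] Yu. Kondratiev, T. Kuna and N. Ohlerich, Spectral gap for Glauber type dynamics for a special class of potentials, Electron. J. Probab. 18 (2013).

[M02] B. Morris, Improved bounds for sampling contingency tables, Random Structures Algorithms 21 (2002), 135–146.

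[O26] OpenAI, Exact uniform sampling of contingency tables with arbitrary margins, preprint (2026), github.com/openai/math.
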